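# Statistical Multicriteria Benchmarking on Reused and Contaminated Suites

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized stochastic dominance (GSD) compares classifiers under several quality metrics at once. We ask how many data sets are needed to test membership in the GSD-front when (1) the $k$ classifiers are submitted adaptively to one hidden benchmark suite, and (2) a share $\gamma$ of the suite has been replaced in a way that may depend on the sample. Suppose that the utilities of the underlying preference system span a space of finite dimension $d$, and that $\gamma$ is at most a small constant times the small margin $\varepsilon$ to be detected. In the worst case over populations and performance maps, the answer is

$$\frac1{\varepsilon^2}+\frac{\sqrt b}{\varepsilon}+\frac{b\gamma^2}{\varepsilon^4},\qquad b=\min\{k,\varepsilon^{-d}\},$$

up to logarithmic factors and constants depending on the preference system. With $b=k$, the same formula gives the sample complexity of $k$ adaptive statistical queries under contamination, again up to logarithmic factors. The last term shows that the costs of reuse and contamination do not simply add. Replacing $\sqrt s$ of $s$ observations makes the classical bound $\sqrt k/\varepsilon^2$ of adaptive data analysis necessary. If $\gamma$ is proportional to $\varepsilon$, the number of observations must grow linearly in the number of queries.

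## 1 Introduction

A multicriteria benchmark records a vector $\Phi(C,D)$ of quality metrics for each classifier $C$ and data set $D$. Jansen, Schollmeyer, Rodemann, Blocher and Augustin [21] compare such vectors by *generalized stochastic dominance (GSD)* and call the set of undominated classifiers the *GSD-front*. They propose a test of whether a new classifier belongs to the front, and they check whether its decision survives the replacement of some data sets by arbitrary ones. In their analysis, the classifiers are fixed before the suite is drawn. A suite that serves a research community faces two difficulties at the same time.

**The suite is reused:** New classifiers are developed with knowledge of earlier verdicts. They therefore depend on the suite, even if its data sets are hidden. This is the subject of adaptive data analysis [12, 2], whose central finding is that $k$ adaptive questions can be answered from a sample whose size grows only like $\sqrt k$.

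**The suite is contaminated:** Data sets are chosen, edited and exchanged by people who can inspect the collection. A cautious model lets a share $\gamma$ of an i.i.d. sample be replaced arbitrarily [10]. For classifiers fixed in advance, this changes the average of any $[0,1]$-valued utility by at most $\gamma$.

One might hope to handle both difficulties by taking a method for safe reuse and widening its margin by a multiple of $\gamma$. We show that no method admits such a guarantee, and we determine what can be guaranteed instead. The answer is expressed by the following quantity.

**Definition 1.** For $b\ge1$, $\varepsilon>0$ and $\gamma\ge0$, put

$$\mathsf S(b,\varepsilon,\gamma):=\frac1{\varepsilon^2}+\frac{\sqrt b}{\varepsilon}+\frac{b\gamma^2}{\varepsilon^4}.$$

The first term pays for sampling and the second for reuse. The third arises because the replaced data sets can carry information about the remaining ones, and every accurate evaluator can be forced to pass this information on.

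### 1.1 Our contribution

All results concern a hidden suite, small $\varepsilon$, and $\gamma$ at most a small constant times $\varepsilon$. Upper and lower bounds match up to logarithmic factors.

**GSD-front:** For every consistent and bounded preference system of finite utility dimension $d$, sequential testing of front membership has worst-case sample complexity $\mathsf S(\min\{k,\varepsilon^{-d}\},\varepsilon,\gamma)$, with constants depending on the system (Theorem 1). Corollary 1 computes $d$ for product ranges of cardinal and finite ordinal metrics.

**Adaptive data analysis:** Estimating $k$ adaptively chosen means under contamination has sample complexity $\mathsf S(k,\varepsilon,\gamma)$ (Theorem 2).

**A robust reusable test:** The upper bounds come from one procedure (Theorem 3). Its analysis rests on an information inequality for noisy comparisons that has exponential tails, charges only positive outcomes, and scales with second moments (Lemma 1).

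**Limits of robustification:** The lower bounds hold for all randomized evaluators and lose no logarithmic factor (Theorem 4).

### 1.2 Related work

The GSD framework used here is that of [20, 21]. For clean samples, adaptive data analysis was introduced in [12]. The upper bound $\tilde O(\sqrt k/\varepsilon^2)$ is due to [2], and the lower bound of order $\sqrt k/\varepsilon$ comes from [19, 23]. A recent mechanism of Lyu, as reported in [8], needs $\tilde O(\sqrt k/\varepsilon+\varepsilon^{-4})$ samples, and [16] addresses whether $\tilde O(\sqrt k/\varepsilon+\varepsilon^{-2})$ is attainable. We claim no novelty for the case $\gamma=0$ of Theorem 2. Reusable leaderboards are studied for one metric in [4, 17] and for convex weightings of several metrics in [1], all with clean samples. Manipulation of leaderboards is studied in other models in [15, 22].

Sample-dependent and sample-independent contamination are equivalent if the sample may be enlarged by a factor polynomial in its size and in the logarithm of the domain size [3]. Their sample complexities nevertheless differ for Gaussian mean testing [6]. There, a term of the same shape as our third term appears, with the dimension in place of $b$. We know of no earlier determination of the sample complexity of adaptive queries under sample-dependent contamination.

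Several ingredients of the proofs are known. Updating weights only after a failed check goes back to [18], our weight function is that of MadaBoost [11], and charging only positive outcomes is in the spirit of [7]. Variance-dependent information bounds appear in [14]. Lemma 1 uses a change of measure as in [13] and a convexity argument of Csiszár [9]. The lower bound uses interactive fingerprinting with one-time pads [24, 19, 23] and the fingerprinting identity in the form of [5]. Its new step is to use tracing to read a message about the clean data.

## 2 Decision-theoretic preliminaries

We recall the following notions from [20, 21].

**Definition 2.** A **preference system** $\mathcal A=[A,R_1,R_2]$ consists of a set $A$, a preorder $R_1$ on $A$ and a preorder $R_2$ on $R_1$. A **representation** is a function $u:A\to\mathbb R$ satisfying

- $u(x)\ge u(y)$ for $(x,y)\in R_1$, and
- $u(x)-u(y)\ge u(x')-u(y')$ for $((x,y),(x',y'))\in R_2$,

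with equality in either case exactly when the reversed relation also holds. The system is **consistent** if it has a representation. It is **bounded** if $R_1$ has a least element $a_*$ and a greatest element $a^*$ that are not equivalent. We write $\mathcal N$ for the set of representations with $u(a_*)=0$ and $u(a^*)=1$.

Throughout, $\mathcal A$ is consistent and bounded, and the members of $\mathcal N$ are measurable. They take values in $[0,1]$.

**Definition 3.** The **utility dimension** of $\mathcal A$ is $d:=\dim\operatorname{span}\mathcal N$.

The dimension is finite whenever $A$ is finite, and also for the mixed-scale ranges of Section 5.

## 3 GSD on a reused benchmark suite

Let $\mathcal D$ be an infinite space of data sets with measurable singletons, and let $P$ be an unknown distribution on it. We write $Pf$ for $\int f\,dP$. Since future classifiers are unknown, the range $A$ is fixed in advance. A classifier is identified with its performance map $\Phi(C,\cdot):\mathcal D\to A$, and every measurable map is admissible.

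Write $u(C)$ for $u\circ\Phi(C,\cdot)$. Then $C$ **dominates** $C'$ if $Pu(C)\ge Pu(C')$ for all $u\in\mathcal N$.

**Definition 4.** The **reuse protocol** with parameters $(s,\gamma)$ has three stages.

1. Data sets $T_1,\dots,T_s$ are drawn i.i.d. from $P$.
2. A *contaminator* inspects them and replaces at most $\gamma s$ of them by arbitrary elements of $\mathcal D$.
3. A randomized *evaluator* receives the resulting suite and answers an *analyst's* submissions one at a time.

Contaminator and analyst know $P$ and the evaluator's algorithm, and may share randomness that is independent of the sample. Neither sees the evaluator's coins. The analyst learns about the suite only through the answers.

**Definition 5.** Let the analyst submit $C_0,C_1,\dots,C_k$. For $t\ge1$, the **front margin** of $C_t$ is

$$M_t:=\min_{i<t}\ \sup_{u\in\mathcal N}\bigl(Pu(C_t)-Pu(C_i)\bigr).$$

A **sequential GSD-test** answers each $C_t$, $t\geq1$, with one bit. It is **$(\varepsilon,\alpha)$-reliable** if, for every $P$, contaminator and analyst, the following holds with probability at least $1-\alpha$: for all $t$, it answers $0$ if $M_t\le0$ and $1$ if $M_t\ge\varepsilon$.

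**Remark 1.** The inequality $M_t\le0$ says that some earlier classifier dominates $C_t$. This is the null hypothesis of the static GSD-test in [21]. Under the antisymmetry assumed there, it says that $C_t$ lies outside the GSD-front of $\{C_0,\dots,C_t\}$.

Our main result is the following. All proofs are in Appendix B.

**Theorem 1.** Let $\mathcal A$ have utility dimension $d<\infty$. There are $c_1,c_2>0$, depending only on $\mathcal A$, with the following property. Let $k\ge1$, $0<\varepsilon\le c_1$, $0\le\gamma\le c_1\varepsilon$, $0<\alpha\le1/10$ and $b=\min\{k,\varepsilon^{-d}\}$.

i) If $s\ge c_2\log^9\!\bigl(\frac{k}{\varepsilon\alpha}\bigr)\,\mathsf S(b,\varepsilon,\gamma)$, an $(\varepsilon,\alpha)$-reliable sequential GSD-test exists.

ii) If $s\le c_1\mathsf S(b,\varepsilon,\gamma)$, none exists.

The same law holds for *statistical queries*. Here the analyst submits $k$ measurable functions $q_t:\mathcal D\to[0,1]$. An evaluator is **$(\varepsilon,\alpha)$-accurate** if, for every $P$, contaminator and analyst, with probability at least $1-\alpha$ it estimates every $Pq_t$ within $\varepsilon$.

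**Theorem 2.** There are universal $c_1,c_2>0$ such that the following holds for $k\ge1$, $0<\varepsilon\le1/250$, $0\le\gamma\le\varepsilon/8$ and $0<\alpha\le1/10$.

i) If $s\ge c_2\log^9\!\bigl(\frac{k}{\varepsilon\alpha}\bigr)\,\mathsf S(k,\varepsilon,\gamma)$, an $(\varepsilon,\alpha)$-accurate evaluator exists.

ii) If $s\le c_1\mathsf S(k,\varepsilon,\gamma)$, none exists.

**Remark 2.** For $\gamma=s^{-1/2}\le\varepsilon/8$, contamination moves a fixed average by no more than the order of the sampling error. Yet part ii) then forces $s\gtrsim\sqrt k/\varepsilon^2$. For $\gamma=\varepsilon/8$ it forces $s\gtrsim k/\varepsilon^2$, the cost of a fresh sample for each query.

**Remark 3.** Dependence of the contamination on the sample is essential. If the suite is i.i.d. from $(1-\gamma)P+\gamma Q$, we can apply the uncontaminated case of part i) to this mixture. The error with respect to $P$ is then at most $\varepsilon+\gamma$, and the third term of $\mathsf S$ does not occur.

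## 4 Statistical testing

Both theorems reduce to a single testing problem.

**Definition 6.** A **check of width $w$** is a list of measurable functions $f_1,\dots,f_w:\mathcal D\to[-1,1]$. A binary answer is **wrong at gap $\varepsilon$** if it is $1$ although $\min_jPf_j\le0$, or $0$ although $\min_jPf_j\ge\varepsilon$.

### 4.1 A test for adaptively chosen checks

**Theorem 3.** There is a universal $c_2$ with the following property. Let $0<\varepsilon\le1$, $0\le\gamma\le\varepsilon/8$, $0<\alpha\le1/2$ and $1\le b\le N$. Suppose the analyst submits at most $N$ checks of width $w$, and the interaction ends after the $b$-th positive answer. If

$$s\ge c_2\,w^4\log^9(2wN/\alpha)\,\mathsf S(b,\varepsilon,\gamma),$$

then, with probability at least $1-\alpha$, the evaluator of Appendix A.2 gives no wrong answer at gap $\varepsilon$.

The evaluator divides the suite into a sequence of blocks. The first block carries most of the weight in the answers and is allowed to become overfitted. Each block is compared with the next one. When they disagree, weights on both are adjusted until they agree, and the weight removed from the later block enters the answer directly. The bounds on the information revealed decrease geometrically along the sequence, so the last block remains representative.

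Contamination can inflate the probability of a bad event by a factor of roughly $\exp(b\gamma^2/\varepsilon^2)$. We show that bad events have probability roughly $\exp(-s\varepsilon^2)$ on a clean suite. Comparing these exponents gives the third term of $\mathsf S$.

### 4.2 Limits of robustness under reuse

**Theorem 4.** There is a universal $c_1>0$ with the following property. Let $b\in\mathbb N$, $0<\varepsilon\le1/50$, $0\le\gamma\le\varepsilon$ and $s\le c_1\mathsf S(b,\varepsilon,\gamma)$. For every evaluator there are a finitely supported $P$, a contaminator and an analyst submitting at most $b$ checks of width one, such that some answer is wrong at gap $\varepsilon$ with probability greater than $1/10$.

The submitted functions take values in $\{-1,0,1\}$. All except possibly the last satisfy $P(f\ne0)\le50\varepsilon$.

In the construction, a part of the population of mass about $\varepsilon$ consists of about $\varepsilon/\gamma$ families of data sets. The evaluator cannot ignore this part. The contaminator finds a function whose mean the sample leaves undecided, and encodes its index, about $s\varepsilon^2$ bits, by renaming one family. The evaluator cannot tell which family was renamed. The analyst recovers the new name at a cost of about $(\varepsilon/\gamma)^2$ checks per bit, and then submits the undecided function.

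## 5 Benchmarking with mixed-scale metrics

Suppose the first $z$ of $n$ metrics are cardinal and the others ordinal. In the preference system of [21], $R_1$ is the componentwise order. For pairs in $R_1$, the relation $((x,y),(x',y'))\in R_2$ means

$$x_j-y_j\ge x_j'-y_j'\quad(j\le z),\qquad x_j\ge x_j'\ge y_j'\ge y_j\quad(j>z).$$

**Corollary 1.** Let $A=[0,1]^z\times O$, where $O$ is a product of $n-z$ finite subsets of $[0,1]$, each containing $0$ and $1$. Then Theorem 1 applies with $d=z+|O|-1$.

For $k\ge\varepsilon^{-d}$, the threshold is $\varepsilon^{-2}+\varepsilon^{-1-d/2}+\gamma^2\varepsilon^{-4-d}$. Within the range of Theorem 1, and up to its logarithmic factors, the smallest detectable margin is therefore

$$s^{-1/2}+s^{-2/(d+2)}+(\gamma^2/s)^{1/(d+4)}.$$

**One cardinal metric:** For $d=1$, the bounds also apply to the leaderboard problem of [4], which asks for the best mean so far. Indeed, the proof of Theorem 1 i) tracks this value, and tracking it within $\varepsilon/5$ yields a sequential GSD-test. The exponent $2/5$ of the Shaky Ladder [17] is thus the optimal exponent at $\gamma\asymp s^{-1/2}$. The exponent $1/3$ of the Ladder [4] is the optimal one when $\gamma$ is a small constant times $s^{-1/3}$.

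**Ordinal metrics:** A cardinal metric adds one to $d$, whereas an ordinal metric multiplies $|O|$ by its number of levels. The experiments in [21] use one cardinal metric and two ordinal metrics with ten levels each. On the full product range this gives $d=100$, so $b=k$ for any realistic number of submissions.

## 6 Concluding remarks

**Summary:** For preference systems of finite utility dimension and $\gamma$ small relative to $\varepsilon$, we determined up to logarithmic factors how large a hidden suite must be to withstand both adaptive submissions and sample-dependent contamination. The same argument settles the corresponding question for statistical queries.

**Limitations and future research:** 1.) *Constants:* The logarithmic factors are not optimized, and the constants of Theorem 1 depend on $\mathcal A$. Its test scans a grid of order $\varepsilon^{-d}$ and is not proposed for suites of today's size. 2.) *Worst-case nature:* The lower bound uses arbitrary performance maps and a coordinated contaminator and analyst. It limits assumption-free guarantees, but does not say how often ordinary model development produces such failures. 3.) *Other models:* We prove no upper bound for infinite utility dimension, and we do not determine the cost of contamination that only deletes data sets.

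## A Mathematical background

### A.1 Notation

Logarithms are natural unless indicated, $[K]=\{1,\dots,K\}$, and $\mathrm{KL}$ denotes relative entropy. Let $F(y)=1/(1+e^{-y})$. The functions $\log F$ and $\log(1-F)$ are concave and 1-Lipschitz, with derivatives $1-F$ and $-F$.

A **noisy comparison** of a number $y$ at scale $\sigma$ returns $\mathbb 1\{y+\sigma Z>0\}$, where $Z$ is a fresh variable with distribution function $F$. It returns $1$ with probability $F(y/\sigma)$.

Finally, let $\psi(y)=y$ for $y\le0$ and $\psi(y)=1-e^{-y}$ for $y\ge0$. Its derivative $\omega(y)=\min\{1,e^{-y}\}$ is 1-Lipschitz.

### A.2 Detailed description of the test from Section 4.1

#### A.2.1 Preliminaries

Set

$$L=1+\lceil\log_2b\rceil,\qquad m=\lfloor s/(wL)\rfloor,\qquad N'=258\,wLN,\qquad \lambda=\log(4N'/\alpha),$$

$$\tau=\frac{\varepsilon}{10L},\qquad \sigma=\frac\tau\lambda,\qquad \zeta=\frac{4wL\gamma}{\sigma},\qquad U_\ell=32\cdot2^{L-\ell}.$$

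If $\zeta>1/10$, use the **plain scheme**: answer $1$ exactly when all $w$ averages over the suite exceed $\varepsilon/2$.

Otherwise, divide the suite by position into $w$ groups, each consisting of $L$ blocks of size $m$, and ignore any remainder. Group $j$ processes the $j$-th function of every check. We describe one group, writing $P_1,\dots,P_L$ for the empirical measures of its blocks.

The group stores functions $G_1,\dots,G_{L-1}$ on $\mathcal D$, initially zero. Only their values on the suite are needed for computation. Given the current function $f$, define

$$g_L=f,\qquad g_\ell=\omega(-G_\ell)\,g_{\ell+1},\qquad v_\ell=1-\omega(G_\ell)\qquad(\ell<L),$$

$$\Delta_\ell=P_{\ell+1}[\omega(G_\ell)g_{\ell+1}]-P_\ell g_\ell,\qquad Y=P_1g_1+\sum_{\ell<L}P_{\ell+1}[v_\ell g_{\ell+1}].$$

These quantities are recomputed after every change of a $G_\ell$. All integrands lie in $[-1,1]$, and telescoping gives

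$$P_Lf=Y+\sum_{\ell<L}\Delta_\ell.\tag{1}$$

#### A.2.2 Testing scheme

For each submitted check, proceed as follows. All noisy comparisons have scale $\sigma$.

**Step 1 (audits):** In each group, go through $\ell=L-1,\dots,1$.

- Make a noisy comparison of $\Delta_\ell-3\tau$. If it returns $1$, add $\frac\tau2g_{\ell+1}$ to $G_\ell$ and restart this level.
- Otherwise, make a noisy comparison of $-\Delta_\ell-3\tau$. If it returns $1$, subtract $\frac\tau2g_{\ell+1}$ from $G_\ell$ and restart this level.
- If both return $0$, move to the next level.

**Step 2 (final comparisons):** In each group, make a noisy comparison of $Y-\varepsilon/2$.

**Step 3 (answer):** Publish $1$ exactly when all $w$ final comparisons return $1$.

The scheme **aborts** as soon as some $G_\ell$ has received $U_\ell$ updates. It then answers $0$ from that point on.

## B Proofs

Theorems 1 and 2 are deduced from Theorems 3 and 4, which are proved independently in B.3 and B.4.

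### B.1 Proof of Theorem 1

Choose a basis $u_1,\dots,u_d\in\mathcal N$ of $\operatorname{span}\mathcal N$.

**i)** The set $\mathcal N$ is bounded in a finite-dimensional space. Hence its coefficient vectors in this basis have $\ell_1$-norm at most some $\kappa\ge1$. Let $\rho$ be the support function of the set of these vectors. It is $\kappa$-Lipschitz for $\|\cdot\|_\infty$. With the *profile* $\theta_t=(Pu_j(C_t))_{j\le d}$, we have

$$M_t=\min_{i<t}\rho(\theta_t-\theta_i).$$

Put $\delta=\varepsilon/(10\kappa)$ and $\Gamma=\delta\mathbb Z^d\cap[0,1]^d$. Initially no point of $\Gamma$ is *claimed*. When $C_t$ arrives, go through the unclaimed $x\in\Gamma$ and run the check consisting of the $2d$ functions

$$\delta\pm\tfrac12\bigl(u_j(C_t)-x_j\bigr),\qquad j\le d,$$

at gap $\delta/2$. At the first positive answer, claim $x$ and stop the scan.

There are at most $(k+1)|\Gamma|$ checks and at most $\min\{k+1,|\Gamma|\}$ positive answers, where $|\Gamma|=O(\varepsilon^{-d})$. For suitable $c_1,c_2$, Theorem 3 shows that no answer is wrong, with probability at least $1-\alpha$.

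On this event, the check for $x$ is positive if $\|\theta_t-x\|_\infty\le\delta$ and negative if $\|\theta_t-x\|_\infty\ge2\delta$. Thus every claimed point is within $2\delta$ of a processed profile, and every processed profile is within $2\delta$ of a claimed point.

If $C_t$ claims no point, a grid point within $\delta$ of $\theta_t$ was claimed earlier. Then $M_t\le3\kappa\delta<\varepsilon$, and we answer $0$. If $C_t$ claims $x$, compute $\hat M_t=\min_{x'}\rho(x-x')$ over the previously claimed points $x'$. Since $|\hat M_t-M_t|\le4\kappa\delta<\varepsilon/2$, the answer $\mathbb 1\{\hat M_t>\varepsilon/2\}$ meets the requirements of Definition 5.

**ii)** Choose $a_1,\dots,a_d\in A$ such that the matrix $(u_j(a_i))$ is invertible. For an integer $q\ge1$ and $x\in\{0,\dots,q-1\}^d$, consider the law with mass $x_i/(dq)$ at $a_i$ and the remaining mass at $a_*$. The profiles of these laws are $c/q$-separated in $\|\cdot\|_\infty$, where $c>0$ depends only on $\mathcal A$.

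List the laws as $\mu_1,\mu_2,\dots$ in nondecreasing order of the coordinate sum of their profiles. A vector with nonnegative sum and norm at least $c/q$ has a coordinate of size at least $c/(dq)$ that is positive. Take $q=\lfloor c/(102d\varepsilon)\rfloor$, which is at least $1$ if $c_1$ is small. Then

$$\max_{j\le d}(\mu_tu_j-\mu_iu_j)\ge102\varepsilon\qquad(i<t).\tag{2}$$

Suppose a reliable sequential GSD-test exists. We use it to answer $b'=\min\{q^d,\lceil k/2\rceil\}$ checks on the domain $\mathbb N$, of the kind that Theorem 4 produces at gap $2\varepsilon$. Append an independent uniform $y\in[2dq]$ to each observation, and embed $\mathbb N\times[2dq]$ in $\mathcal D$.

For the check $f_t$, submit $C_t^-$ and then $C_t^+$, defined as follows.

- If $y\le dq$, both performances are the same function of $y$, with conditional law $\mu_t$.
- If $y>dq$, the performance of $C_t^\pm$ is $a^*$ where $f_t=\pm1$, and $a_*$ elsewhere.

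Outside the embedded set, both performances are $a_*$. For every $u\in\mathcal N$,

$$Pu(C_t^\pm)=\tfrac12\mu_tu+\tfrac12P(f_t=\pm1).$$

Earlier checks satisfy $P(f_i\ne0)\le100\varepsilon$. By (2), $C_t^+$ therefore has margin at least $\varepsilon$ over every $C_i^\pm$ with $i<t$. Its margin over $C_t^-$ is exactly $Pf_t/2$.

The verdicts on the $C_t^+$ thus answer all checks correctly at gap $2\varepsilon$, with probability at least $9/10$. Theorem 4 now forces $s\gtrsim\mathsf S(b',2\varepsilon,\gamma)\gtrsim\mathsf S(b,\varepsilon,\gamma)$. $\square$

### B.2 Proof of Theorem 2

**i)** For a query $q$, check $q-x$ at gap $\varepsilon$ for the nonnegative numbers $x=1,1-\varepsilon,1-2\varepsilon,\dots$ in this order. At the first positive answer, return $x+\varepsilon$. If there is none, return $\varepsilon$.

If no answer is wrong, then $x<Pq<x+2\varepsilon$ in the first case and $0\le Pq<2\varepsilon$ in the second. Apply Theorem 3 with $w=1$, $b=k$ and $N=k(1+\lfloor1/\varepsilon\rfloor)$.

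**ii)** Given a check $f$, estimate the mean of $(1+f)/2$ and answer $1$ exactly when the estimate exceeds $1/2+\varepsilon$. An estimate within $\varepsilon$ never yields a wrong answer at gap $5\varepsilon$. Apply Theorem 4. $\square$

### B.3 Proof of Theorem 3

We begin with two lemmas.

**Lemma 1.** Let $\hat P$ be the empirical measure of $m$ i.i.d. draws from $P$, and let $m\sigma^2\ge1$. Consider a protocol with a bounded number of steps. At step $t$, the earlier bits determine whether it stops. If it continues, they determine $f_t:\mathcal D\to[-1,1]$, $c_t\in\mathbb R$ and $\nu_t\in(0,1]$. The next bit $a_t$ is a noisy comparison of $\hat Pf_t+c_t$ at scale $\sigma$.

Suppose that $\sum_t\nu_ta_t\le W$ on every path, and that the complete bit string determines a bounded function $h$. Then, for every $r>0$,

$$\Pr\Bigl(\hat Pf_t^2\le\nu_t\text{ for all }t,\ \ \hat Ph-\log Pe^h\ge r\Bigr)\le\exp\Bigl(-\frac{mr}2+\frac{2W}{m\sigma^2}\Bigr).$$

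**Proof.** For a bit string $a$, let $\mathcal K_a$ be the convex set of probability measures $Q$ satisfying $Qf_t^2\le\nu_t$ at all steps of $a$. Let $p(a\mid Q)$ be the probability of $a$ when $Q$ replaces $\hat P$. It is log-concave in $Q$. Define

$$\Psi(a)=\sup_{Q\in\mathcal K_a}p(a\mid Q)\,e^{-m\mathrm{KL}(Q\|P)/2}.$$

For the empty string, $\Psi=1$.

*Reduction to $\Psi$.* Put $B_a=\mathbb E[p(a\mid\hat P)^2\mathbb 1\{\hat P\in\mathcal K_a\}]$. If $B_a>0$, let $\mathsf Q$ be the law on $\mathcal D^m$ whose density with respect to $P^{\otimes m}$ is this integrand divided by $B_a$. Its common marginal $Q=\mathbb E_{\mathsf Q}\hat P$ belongs to $\mathcal K_a$. Jensen's inequality and superadditivity of relative entropy give

$$\log B_a=2\mathbb E_{\mathsf Q}\log p(a\mid\hat P)-\mathrm{KL}(\mathsf Q\|P^{\otimes m})\le2\log p(a\mid Q)-m\mathrm{KL}(Q\|P).$$

Hence $\sqrt{B_a}\le\Psi(a)$. For a fixed $h$, Markov's inequality gives $\Pr(\hat Ph-\log Pe^h\ge r)\le e^{-mr}$. Apply the Cauchy–Schwarz inequality to each complete string. The probability in the lemma is then at most

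$$e^{-mr/2}\sum_{a\text{ complete}}\Psi(a).\tag{3}$$

*One step.* Let $a$ be incomplete, let $(f,c,\nu)$ describe its next step, and put $x=\nu/(m\sigma^2)\le1$. We claim that

$$\Psi(a0)+e^{-2x}\Psi(a1)\le\Psi(a).\tag{4}$$

Take $Q_0,Q_1\in\mathcal K_{a0}=\mathcal K_{a1}$ with finite relative entropy and $P$-densities $q_0,q_1$. Put $Q_\theta=(1-\theta)Q_0+\theta Q_1$, with density $q_\theta$, and $y_\theta=(Q_\theta f+c)/\sigma$. The map $\theta\mapsto\mathrm{KL}(Q_\theta\|P)$ is continuous on $[0,1]$. On $(0,1)$, Cauchy–Schwarz and $Q_\theta f^2\le\nu$ yield

$$\frac{d^2}{d\theta^2}\mathrm{KL}(Q_\theta\|P)=\int\frac{(q_1-q_0)^2}{q_\theta}\,dP\ge\frac{\sigma^2(y_1-y_0)^2}{\nu}.$$

Thus $\log p(a\mid Q_\theta)-\frac m2\mathrm{KL}(Q_\theta\|P)$ has second derivative at most $-(y_1-y_0)^2/(2x)$. Let $y^*$ be the value of $y_\theta$ at a maximizer on $[0,1]$. Since the segment lies in $\mathcal K_a$,

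$$p(a\mid Q_i)\,e^{-m\mathrm{KL}(Q_i\|P)/2}\le\Psi(a)\,e^{-(y_i-y^*)^2/(4x)}\qquad(i=0,1).$$

Put $p=F(y^*)$. Bound $\log(1-F)$ and $\log F$ by their tangents at $y^*$ and maximize the resulting quadratics. This gives

$$(1-F(y_0))\,e^{-(y_0-y^*)^2/(4x)}\le(1-p)e^{p^2x},\qquad F(y_1)\,e^{-(y_1-y^*)^2/(4x)}\le pe^{x}.$$

Because $x\le1$ and $p(1-p)\le1/4$,

$$(1-p)e^{p^2x}+pe^{-x}\le(1-p)(1+2p^2x)+p(1-x/2)\le1.$$

Taking suprema over $Q_0$ and $Q_1$ proves (4).

Iterating (4) gives $\sum_{a\text{ complete}}\Psi(a)\exp\bigl(-2\sum_t\nu_ta_t/(m\sigma^2)\bigr)\le1$. Together with (3), this proves the lemma. $\square$

**Lemma 2.** Let $\mathsf R,\mathsf R'$ be laws on the paths of a finite binary tree, each path containing at most $H$ ones. Suppose that after every history the conditional probabilities of each outcome are positive and differ by a factor of at most $e^\zeta$, where $\zeta\le1/10$. Then $\mathsf R'(E)^2\le e^{4\zeta^2H}\mathsf R(E)$ for every event $E$.

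**Proof.** Let $p,p'$ be the conditional probabilities of a one. Since $|p'-p|\le(e^\zeta-1)\min\{p,1-p\}$,

$$\frac{(p'-p)^2}{p(1-p)}\le2(e^\zeta-1)^2p\le3\zeta^2p\le\frac{p'^2}{p}\bigl(1-e^{-4\zeta^2}\bigr).$$

The last step uses $e^{-2\zeta}\ge0.8$ and $1-e^{-4\zeta^2}\ge3.9\zeta^2$. Rearranging gives

$$\frac{(1-p')^2}{1-p}+e^{-4\zeta^2}\frac{p'^2}{p}\le1.$$

So the squared likelihood ratio, multiplied by $e^{-4\zeta^2}$ for every one observed, is an $\mathsf R$-supermartingale. Hence $\mathbb E_{\mathsf R}(d\mathsf R'/d\mathsf R)^2\le e^{4\zeta^2H}$, and Cauchy–Schwarz finishes the proof. $\square$

**Proof of Theorem 3.** By conditioning, we may take the analyst to be deterministic. Put $\Lambda=\log(2wN/\alpha)$, so that $L,\lambda=O(\Lambda)$.

*The plain scheme.* Suppose $\zeta>1/10$. Then $\gamma>\varepsilon/(400wL^2\lambda)$, so the assumed sample size exceeds any prescribed multiple of $b\Lambda/\varepsilon^2$ when $c_2$ is large.

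There are at most $(N+1)^b$ answer sequences, and hence at most $wN(N+1)^b$ functions that the analyst can submit. By Hoeffding's inequality, with probability at least $1-\alpha$ all their clean averages have error below $\varepsilon/4$. Contamination adds at most $2\gamma\le\varepsilon/4$. Thus no answer is wrong.

*Parameters of the main scheme.* From now on, $\zeta\le1/10$. Put $H=129wb$. Since $m\ge s/(2wL)$ and $\zeta=40wL^2\lambda\gamma/\varepsilon$, a sufficiently large $c_2$ ensures

$$m\sigma^2\ge1,\qquad m^2\sigma^2\ge1024\,(b+\tau^{-2}),\qquad m\tau^2\ge16\zeta^2H+8\lambda.\tag{5}$$

Define

$$r_\ell=2^{L-\ell}\tau^2,\qquad \nu_1=1,\qquad \nu_\ell=\min\{1,128r_\ell\}\quad(\ell\ge2).$$

The *record* is the sequence of audit bits and published bits, ending at an abort if there is one. It determines all submitted functions and all $G_\ell$. Since $\sum_{\ell<L}U_\ell\le128b$, it contains at most $H$ ones.

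Give each audit level of each group its own stream of $2N+2U_\ell$ noise variables, and give each final comparison its own variable. This uses at most $N'$ variables. With probability at least $1-\alpha/2$, all of them satisfy

$$|\sigma Z|\le\tau.\tag{6}$$

In the rest of the proof, $P_\ell$, $\Delta_\ell$ and $Y$ refer to the *clean* blocks. Contamination changes any compared statistic by at most $2\gamma s/m\le\zeta\sigma\le\tau$. The same bound holds for the sum of the absolute changes in the $w$ final statistics, because the groups are disjoint.

*Bad events.* Call a run *tame* at a given moment if $P_{\ell+1}v_\ell^2\le\nu_{\ell+1}$ held for all levels and groups at every earlier execution of Step 2. Say that block $\ell$ *overfits* $h$ if

$$P_\ell h-\log Pe^h\ge r_\ell.$$

For each group, we declare the following events bad.

- Immediately after the $i$-th update of $G_\ell$, where $i\le U_\ell$, the run is tame and block $\ell+1$ overfits $h^+:=\psi(G_\ell)/4+v_\ell^2/32$.
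- At such a moment, the run is tame and block $\ell$ overfits $h^-:=\psi(-G_\ell)/4$.
- When the $t$-th check arrives, the run is tame and block $L$ overfits $\tau f$, where $f$ is the group's function. The same event with $-\tau f$ is also bad.

There are at most $N'$ bad events. Each depends only on the clean sample and the record.

*Bad events without contamination.* Suppose first that the evaluator receives the clean suite. Fix block $\ell$ of one group. Condition on all other blocks and on the noise of all comparisons that do not involve this block.

The record is unchanged if this group's final comparison is performed only when the final comparisons of all other groups return $1$. With this convention, the comparisons involving the block form a protocol as in Lemma 1, and at most $b$ of its final comparisons return $1$.

Assign weight $1$ to its audits and weight $\nu_\ell$ to its final comparisons. For $\ell\ge2$, the function in a final comparison is $v_{\ell-1}g_\ell$, so tameness implies the second-moment conditions of Lemma 1. The total weight of the ones is at most

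$$b\nu_\ell+U_{\ell-1}+U_\ell\le128\,(b+\tau^{-2})\,r_\ell,$$

where terms for nonexistent audit levels are omitted. For $\ell=1$ we have used $r_1\ge b\tau^2$.

Stop the protocol at the moment specified by a bad event, taking $h=0$ if that moment never comes. Lemma 1 and (5) bound the probability of the event by $e^{-mr_\ell/4}\le e^{-m\tau^2/4}$.

*Bad events with contamination.* Fix the clean suite and its contaminated version. Since $\log F$ and $\log(1-F)$ are 1-Lipschitz, the two laws of the record satisfy the assumptions of Lemma 2. For a published bit, apply the Lipschitz bound to each pattern of the $w$ final bits and sum over patterns.

Apply Lemma 2, average over the suites, and use Jensen's inequality. In the contaminated run, some bad event occurs with probability at most

$$\bigl(e^{4\zeta^2H}N'e^{-m\tau^2/4}\bigr)^{1/2}\le\sqrt{N'}\,e^{-\lambda}\le\alpha/2.$$

*A pointwise inequality.* We claim that $e^{h^+}+e^{h^-}\le2$. At a point where $G_\ell\ge0$, write $v=v_\ell=\psi(G_\ell)$. Then $0\le h^+\le9v/32$. Using $e^x\le1+x+0.6x^2$ on $[0,1/2]$ and the binomial series, we obtain

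$$e^{h^+}\le1+\frac v4+\frac{3v^2}{32},\qquad e^{h^-}=(1-v)^{1/4}\le1-\frac v4-\frac{3v^2}{32}.$$

Where $G_\ell<0$, the two terms exchange roles and the summand $v_\ell^2/32$ vanishes, so the claim holds there too. From $\log x\le x-1$ we conclude

$$\log Pe^{h^+}+\log Pe^{h^-}\le0.\tag{7}$$

*Correctness.* Assume that (6) holds and that no bad event occurs. Put

$$J_\ell=P_{\ell+1}\psi(G_\ell)+P_\ell\psi(-G_\ell).$$

Its derivative in direction $g_{\ell+1}$ is $\Delta_\ell$. An update with sign $\pm$ occurs only if $\pm\Delta_\ell\ge\tau$, because noise and contamination each contribute at most $\tau$. Since $\omega$ is 1-Lipschitz, the update increases $J_\ell$ by at least $\tau^2/2-\tau^2/4$. After $i$ updates, therefore, $J_\ell\ge i\tau^2/4$.

We show by induction over time that the run stays tame and does not abort. Initially $v_\ell=0$. If the run is tame at the $i$-th update of $G_\ell$, then neither $h^+$ nor $h^-$ is overfitted by its block. By (7),

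$$\frac{i\tau^2}4+\frac18P_{\ell+1}v_\ell^2\le4\bigl(P_{\ell+1}h^++P_\ell h^-\bigr)<4(r_{\ell+1}+r_\ell)\le8r_\ell.$$

Thus $i<U_\ell$ and $P_{\ell+1}v_\ell^2\le\min\{1,64r_\ell\}=\nu_{\ell+1}$, which completes the induction.

Consequently, block $L$ overfits neither $\tau f$ nor $-\tau f$ for any submitted $f$. Hoeffding's lemma gives $|P_Lf-Pf|\le3\tau/2$.

When Step 1 leaves level $\ell$, we have $|\Delta_\ell|\le5\tau$, and updates at lower levels do not change $\Delta_\ell$. By (1), the contaminated and noisy value of $Y$ differs from $Pf$ by at most

$$\tfrac32\tau+5(L-1)\tau+2\tau<5L\tau=\varepsilon/2.$$

Hence no published answer is wrong. $\square$

### B.4 Proof of Theorem 4

We construct a random population and bound the average error probability. Fixing the randomness of the construction then gives a single population.

**The population.** Let $K\ge100$ and $M\ge1$ be integers, and let $0<\delta\le1/100$. They will be chosen below. Put

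$$\mu=50\varepsilon,\qquad \vartheta=\lceil750K\log(1/\delta)\rceil,\qquad R=1500K\vartheta=O\bigl(K^2\log(1/\delta)\bigr).$$

Call the elements of $[K+M]$ *names*. A data set consists of a *tag* and a vector $\xi\in\{\pm1\}^M$. A tag is either $\bot$ or a pair $(i,\kappa)$ of a name and a vector in $\mathbb Z_3^R$. Embed this finite set in $\mathcal D$, and let all checks vanish outside it.

Choose independently and uniformly a permutation $\iota$ of the names, a key $\kappa^i\in\mathbb Z_3^R$ for each name, signs $\beta_1,\dots,\beta_M$, and an index $h\in[K]$.

To draw from $P$, first select a *slot*. Slot $0$ has probability $1-\mu$ and tag $\bot$. Slot $i\in[K]$ has probability $\mu/K$ and tag $(\iota(i),\kappa^{\iota(i)})$. Independently, draw independent coordinates $\xi_j$ with means $\beta_j\varepsilon$. The names $\iota(1),\dots,\iota(K)$ are called *genuine*.

In each experiment analyzed below, every tag in the evaluator's suite is $\bot$ or of the form $(i,\kappa^i)$. The names and vectors $\xi$ in the suite are chosen independently of the keys. The set $V$ of names occurring in it has at most $K$ elements.

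**The tracing phase.** Every name starts with score $0$ and is *active*. In round $t\le R$, the analyst draws $p_t$ uniformly from $[0,1]$, and then independent bits $c_i^t\sim\operatorname{Bernoulli}(p_t)$ for all names. Let $y_i^t=2c_i^t-1$ for active names, and $y_i^t=0$ otherwise. Identifying $\mathbb Z_3$ with $\{-1,0,1\}$, the analyst submits

$$f_t(\bot,\xi)=0,\qquad f_t((i,\kappa),\xi)=(y_i^t+\kappa_t^i)-\kappa_t\pmod3.$$

On receiving the answer $a_t$, the analyst adds $a_t(c_i^t-p_t)$ to the score of every active name $i$. A name whose score reaches $\vartheta$ is *accused* and ceases to be active.

This phase does not use $\iota$, $\beta$ or $h$, and $P(f_t\ne0)\le\mu$.

**Lemma 3.**

i) Conditionally on $\iota$ and $V$, each name outside $V$ is accused with probability at most $\delta$.

ii) With probability at least $0.99$, some answer in the tracing phase is wrong or at least $K/2$ genuine names are accused.

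**Proof.** Let $\mathcal F_0$ be generated by $\iota,\beta,h$, the sampled slots, the evaluator's suite and its coins. To obtain $\mathcal F_t$, add the variables $p_{t'}$, $c^{t'}$ and all key coordinates for $t'\le t$.

The function $f_t$ is determined by the table $(y_i^t+\kappa_t^i)_i$. Its entries outside $V$ are uniform and independent of $(\mathcal F_{t-1},p_t,c^t)$. Given $\mathcal F_{t-1}$, the answer therefore depends on $(p_t,c^t)$ only through the bits of the set $V_t$ of active names in $V$.

i) Let $i\notin V$. Given $\mathcal F_{t-1}$, $p_t$ and $a_t$, its score increment is centered and lies in an interval of length at most $1$. The maximal Azuma–Hoeffding inequality bounds the probability of accusation by $e^{-2\vartheta^2/R}\le\delta$.

ii) Condition on $\mathcal F_{t-1}$, and let $g(p)$ be the probability that $a_t=1$ given $p_t=p$. This is a polynomial, and differentiating the Bernoulli likelihood gives

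$$p(1-p)g'(p)=\mathbb E\Bigl[a_t\sum_{i\in V_t}(c_i^t-p)\Bigm|p_t=p\Bigr].$$

Integration by parts yields

$$\mathbb E\Bigl[a_t\sum_{i\in V_t}(c_i^t-p_t)\Bigm|\mathcal F_{t-1}\Bigr]=\mathbb E\bigl[a_t(2p_t-1)\mid\mathcal F_{t-1}\bigr].\tag{8}$$

Let $t^*$ be the first round by whose end one of the two events in ii) has occurred, with $t^*=R$ if there is none. At the start of a round $t\le t^*$, there are $r>K/2\ge50$ active genuine names. The sum $X$ of their bits is uniform on $\{0,\dots,r\}$, and

$$Pf_t=\frac\mu K(2X-r),\qquad \mathbb E[2p_t-1\mid X]=\frac{2X-r}{r+2}.$$

Define $Y_t=(2p_t-1)\mathbb 1\{Pf_t>0\}-\mathbb 1\{0<Pf_t<\varepsilon\}$. Since $\mathbb E(2X-r)_+\ge r/4$,

$$\mathbb E[Y_t\mid\mathcal F_{t-1}]\ge\frac r{4(r+2)}-\frac{K/100+1}{r+1}\ge0.24-0.04=\frac15.$$

If $a_t$ is not wrong, then $a_t(2p_t-1)\ge Y_t$. A wrong answer loses at most $1$ in this inequality, and at most one wrong answer occurs up to time $t^*$. No score ever exceeds $\vartheta+1$. Summing (8) over $t\le t^*$ therefore gives

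$$\tfrac15\mathbb Et^*-1\le K(\vartheta+1).$$

Thus $\mathbb Et^*\le15K\vartheta=R/100$, and $\Pr(t^*=R)\le0.01$. $\square$

**Case 1: $s\le1/(4\varepsilon^2)$.** Use no contamination and submit only $\xi_1$. The laws of the sample under $\beta_1=1$ and $\beta_1=-1$ have relative entropy at most $2.1s\varepsilon^2$. By Pinsker's inequality, the answer is wrong with probability at least $0.24$.

In the remaining cases $s\varepsilon^2>1/4$. For $c_1\le1/8$, the hypothesis then implies $s\le4c_1\sqrt b/\varepsilon$ or $s\le4c_1b\gamma^2/\varepsilon^4$.

**Case 2: $s\le4c_1\sqrt b/\varepsilon$.** This is the attack of [19, 23]. Use no contamination, and run the tracing phase with $K=\lceil100s\mu\rceil$, $M=1$ and $\delta=0.01$. It takes $R=O(s^2\varepsilon^2)\le b$ rounds if $c_1$ is small.

By Lemma 3 i), the expected number of accused genuine names is at most $s\mu+\delta K\le0.02K$. So at least $K/2$ are accused with probability at most $0.04$. By Lemma 3 ii), some answer is wrong with probability at least $0.95$.

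**Case 3: $s\le4c_1b\gamma^2/\varepsilon^4$.**

*An undecided coordinate.* Let $\Sigma_j$ be the sum of the $j$-th coordinates of $\xi$ over the sample. Call $j$ *balanced* if $|\Sigma_j|\le1/(4\varepsilon)$. Given the sampled vectors, the odds of $\beta_j=1$ against $\beta_j=-1$ are

$$\Bigl(\frac{1+\varepsilon}{1-\varepsilon}\Bigr)^{\Sigma_j}.$$

For balanced $j$ they lie in $[1/2,2]$, so each sign has conditional probability at least $1/3$.

After averaging over $\beta_j$, the law of the $j$-th column has density at least $(1-\varepsilon^2)^{s/2}\ge e^{-s\varepsilon^2}$ with respect to uniform signs. For uniform signs and $a\ge1$, unimodality and Chebyshev's inequality give $\Pr(|\Sigma_j|\le a)\gtrsim\min\{1,a/\sqrt s\}$. Hence each $j$ is balanced with probability at least $c\,e^{-2s\varepsilon^2}$, for a universal $c>0$.

The columns are independent. We can therefore choose $M$ with $\log(100M)=O(s\varepsilon^2)$ such that a balanced coordinate exists with probability at least $0.99$. Let $J$ be the first balanced coordinate, with $J=1$ if there is none.

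*Contaminator and analyst.* Take $K=\lceil100\mu/\gamma\rceil$ and $\delta=1/(100M)$. The contaminator gives the name $\iota(K+J)$, with its key, to all sampled data sets of slot $h$, provided there are at most $\gamma s$ of them. Their expected number is at most $\gamma s/100$, so this proviso fails with probability at most $0.01$. We analyze the *ideal experiment* in which the renaming always takes place.

The analyst runs the tracing phase. Let $\hat J$ be the least $j\in[M]$ for which $\iota(K+j)$ is accused, with $\hat J=1$ if there is none. The last check is $\xi_{\hat J}$. If $c_1$ is small, the number of checks is

$$R+1=O\Bigl(\frac{\varepsilon^2}{\gamma^2}\,s\varepsilon^2\Bigr)\le b.$$

*Symmetry.* Define $\iota':[K]\to[K+M]$ by $\iota'(h)=\iota(K+J)$ and $\iota'(i)=\iota(i)$ for $i\ne h$. Given $h$, the slots and the vectors $\xi$, the map $\iota'$ is a uniform injection. The suite and the tracing phase depend on $(\iota,h)$ only through $\iota'$. Hence $h$ is independent of the pair consisting of $\iota'$ and the set of accused names.

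Let $e$ be the probability of a wrong answer in the ideal experiment. By Lemma 3 ii), with probability at least $0.99-e$, at least $K/2-1\ge0.49K$ names in $\iota'([K])$ are accused. By independence, $\iota'(h)$ is accused with probability at least $0.49(0.99-e)$.

The names $\iota(K+j)$ with $j\ne J$ lie outside $V$. By Lemma 3 i), one of them is accused with probability at most $0.01$. Therefore

$$\Pr(\hat J=J\text{ and }J\text{ is balanced})\ge0.49(0.99-e)-0.02.$$

*The last answer.* Given the sampled vectors $\xi$, the signs $\beta$ are independent of the entire interaction. On the event just displayed, the last check thus has mean $\varepsilon$ or $-\varepsilon$, each with conditional probability at least $1/3$. Either answer is wrong for one of these values. It follows that

$$e\ge\tfrac13\bigl(0.49(0.99-e)-0.02\bigr),$$

and so $e>0.13$. In the actual experiment, the error probability exceeds $0.12$. $\square$

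### B.5 Proof of Corollary 1

The system is bounded by $\mathbf 0$ and $\mathbf 1$. Let $u\in\mathcal N$, and write points of $A$ as $(x,o)$. For $x\ge x'$ and $o\ge o'$, the pairs $((x,o),(x',o'))$ and $((x-x',o),(0,o'))$ are $R_2$-equivalent. Therefore

$$u(x,o)-u(x',o')=u(x-x',o)-u(0,o').$$

Taking $x'=x$ and $o'=0$ gives $u(x,o)=u(x,0)+u(0,o)$. Taking $o=o'=0$ shows that $u(\cdot,0)$ is additive on the cube. It is also monotone, and hence linear. Thus

$$u(x,o)=\langle p,x\rangle+v(o),\qquad v(0)=0.$$

Such functions are measurable and form a space of dimension $z+|O|-1$.

Conversely, let $p$ have positive coordinates and let $v$ be strictly increasing with $v(0)=0$. For each relation in $R_1$ or $R_2$, the difference between the two sides in Definition 2 is a sum of nonnegative terms. These terms all vanish exactly when the reversed relation holds, so $u$ is a representation. These representations form a nonempty open cone in the above space, and normalizing them does not change their span. Hence $d=z+|O|-1$. $\square$
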